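# Time-Uniform Particle Filtering on a Line: Convergence for Two Integrators With Light-Tailed Sensor Noise, Divergence for Three or More

Claude

*Autonomous unpublished manuscript*

**Abstract**—The unmodified bootstrap particle filter is studied over an infinite horizon. The target moves on a line, is driven by Gaussian noise, and has its position measured by a bi-Lipschitz sensor. For constant velocity models satisfying a correlation condition, which includes sampled white noise acceleration, we prove that the state estimate converges uniformly in time. Its mean square distance from the optimal estimate is $O(N^{-1+\varepsilon})$ for $N$ particles, provided that the sensor noise has sufficiently light tails. Gaussian noise qualifies if its variance is below a threshold depending on $\varepsilon$. Noise with density proportional to $\exp(-|e/a|^\nu)$, $\nu>2$, qualifies for every $a$ and $\varepsilon$. The proof shows that the filter recovers by itself from any loss of track. With three or more integrators, under a positive correlation condition, the filter loses the target almost surely for every $N\ge2$, although the optimal filter has bounded mean square error.

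**Index Terms**—Nonlinear estimation, particle filter, target tracking, time-uniform convergence, unbounded functions.

## I. INTRODUCTION

Consider the estimation of the state $x_t\in\mathbb R^n$ in the model

$$x_t=Ax_{t-1}+w_t,\qquad y_t=h(x_t[1])+e_t,\tag{1}$$

where the first coordinate $x_t[1]$ is a position and $A$ describes a chain of $n$ integrators. The cases $n=2$ and $n=3$ are the constant velocity and constant acceleration models of target tracking [1]. The particle filter [2], [3] approximates $\hat x_t=E(x_t\mid y_{1:t})$ by an average $\hat x_t^N$ over $N$ particles.

Hu, Schön and Ljung [4] stressed that a convergence theory should cover this estimate, and hence unbounded functions. Their theorem concerns a fixed time and fixed data, and a filter that redraws its particles when their average likelihood is too small. They noted that the bound need not be uniform in time. Their growth condition also excludes unmeasured coordinates such as the velocity. This leaves a basic question: does a fixed number of particles give an accurate state estimate however long the filter runs?

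Time-uniform bounds are classical for mixing signals [5]. Under weaker assumptions there are results on time averages [6] and on asymptotic variances [7], [8]. Signals that need not be ergodic are treated in [9]–[11] by truncating or otherwise changing the algorithm. For time-homogeneous potentials, Caffarel, Del Moral and de Montella [12] proved uniform convergence for stable dynamics and divergence in unstable examples. Del Moral, Gerber and Jasra [13] obtained the Monte Carlo rate in that setting, for unbounded functions, under a geometric drift condition on the dynamics. Del Moral and Gerber [14] allow unstable dynamics, but their bounds require $N$ to grow with the horizon. An integrator chain satisfies no such drift condition, and only one of its coordinates is measured. We know of no earlier time-uniform convergence theorem for the unmodified filter in this situation.

We prove such a theorem for $n=2$, under conditions H0–H2 below on the noise correlation, the sensor and the tails of its noise. We also show that it fails for $n\ge3$. Three mechanisms are involved.

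1) A filter that runs forever sometimes loses the target, so recovery must be proved from every particle configuration. A narrow cloud of lost particles acts as an observer whose correction saturates at about $\sqrt{2\log N}$. For two integrators this observer dissipates an energy.
2) When the cloud passes the target, its velocities spread out, because the weights do not depend on them. We compute which of these velocities are selected next, and find that the energy still decreases.
3) Close to the target, a sampling bound averaged over the data shows that loss of track has probability at most $N^{-1+\varepsilon}$.

The energy function is a familiar one from relay control. The instability of three integrators under saturated linear feedback is due to Fuller [15], and it underlies our divergence result.

Sections II and III describe the problem and the algorithm. Section IV states the results, which are proved in Sections V–VII. Section VIII concludes.

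## II. PROBLEM FORMULATION

### A. Dynamic Systems

In (1), $x_0$ has a Gaussian law $\pi_0$, $w_t\sim\mathcal N(0,Q)$, and $e_t$ has density proportional to $e^{-\psi}$. All these variables are independent. After a choice of units, every constant velocity model with $Q_{11}>0$ has the form

$$A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad w_t=\begin{pmatrix}g_t\\ kg_t+\sigma\eta_t\end{pmatrix},\tag{2}$$

where $\sigma\ge0$ and $g_t,\eta_t$ are independent standard normal variables.

*Example 2.1:* Sampling a target whose acceleration is continuous white noise gives $k=3/2$ and $\sigma=\sqrt3/2$. The second order trend model, in which the second differences of the position are white, has $k=1$ and $\sigma=0$.

### B. Conceptual Solution

Let $\pi_t$ be the law of $x_t$ given $y_{1:t}$, and write $(\pi,\phi)=\int\phi\,d\pi$. Expectations include both the data, generated by (1), and the randomness of the algorithm.

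In every model below, $h^{-1}$ is Lipschitz, and $x_t$ is a linear function of the last $n$ positions and process noises. Substituting $\bar y_j=h^{-1}(y_j)$ for the positions and zero for the noises gives an estimator with uniformly bounded error moments. A draw from $\pi_t$ has the same joint law with the data as $x_t$. Hence

$$\sup_t E(\pi_t,|\cdot-x_t|^a)<\infty\quad\text{for every }a\ge1.\tag{3}$$

## III. THE PARTICLE FILTER

### A. Algorithm

**Algorithm 1: Bootstrap particle filter**

1) Draw $x_0^1,\dots,x_0^N$ independently from $\pi_0$, and set $t=1$.
2) Give each particle a *child* $\tilde x_t^i=Ax_{t-1}^i+w_t^i$, with independent $w_t^i\sim\mathcal N(0,Q)$.
3) Give child $i$ the weight $e^{-\psi(u^i)}$, where $u^i=h(\tilde x_t^i[1])-y_t$.
4) Draw $x_t^1,\dots,x_t^N$ independently from the children, in proportion to the weights. Increase $t$ and return to step 2.

The function $\psi$ will be even, so the weights are proportional to the likelihoods. Let $\pi_t^N$ be the empirical law of the $x_t^i$, with mean $\hat x_t^N$. A child that is drawn at least once is a *survivor*. Put $u_*=\min_i|u^i|$.

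### B. The Error Cloud

The *cloud* $\Xi_t$ consists of the errors $\xi_t^i=x_t^i-x_t$, and $|\Xi_t|=\max_i|\xi_t^i|$. The cloud is *collapsed* if all its members coincide. Let $m$ be the expected maximum of $N$ independent standard normal variables, so that $m^2\le2\log N$ and $m^2\sim2\log N$.

Given $\delta>0$, the cloud is *locked* if $|\Xi_t|\le m^2$ and at least half of the particles have $|\xi_t^i|\le\delta m$.

For model (2), consider one step from the errors $(p^i,v^i)$, and put $z^i=p^i+v^i$. The index $0$ denotes the noise of the true state. The children have errors

$$\begin{aligned}\tilde p^i&=z^i+g^i-g^0,\\ \tilde v^i&=v^i+k(g^i-g^0)+\sigma(\eta^i-\eta^0)\\&=(1-k)v^i+k(\tilde p^i-p^i)+\sigma(\eta^i-\eta^0).\end{aligned}\tag{4}$$

The variables $\eta^i$ are independent of the weights and of the resampling in the same step. This will be used repeatedly.

## IV. MAIN RESULT

The first condition restricts the correlation between the position noise and the velocity noise.

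**H0:** The dynamics are given by (2), with $0<k<2$.

The other two concern the sensor.

**H1:** For some $\lambda\ge1$, $\lambda^{-1}\le(h(a)-h(b))/(a-b)\le\lambda$ for all $a\ne b$.

**H2($r$):** $\psi$ is even and continuous. For all sufficiently large $u$ it is differentiable, with $\psi'(u)\ge u/r$.

*Example 4.1:* Gaussian noise of variance $r$ satisfies H2($r$). If $\psi(u)=|u/a|^\nu$ with $\nu>2$, then H2($r$) holds for every $r>0$, whatever the noise level $a$.

**Theorem 4.1:** Assume H0 and H1. For each $\varepsilon>0$ there is $r=r(k,\sigma,\lambda,\varepsilon)>0$ with the following property. If H2($r$) holds, then for all sufficiently large $N$ and all 1-Lipschitz functions $\phi$,

$$\sup_{t\ge0}E\big|(\pi_t^N,\phi)-(\pi_t,\phi)\big|^2\le N^{-1+\varepsilon}.\tag{5}$$

The exponent cannot in general be lowered below $-1$, as the time $t=0$ shows. Taking $\phi$ to be each coordinate, and using the orthogonality property of $\hat x_t$, gives the following.

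**Corollary 4.1:** Under the same conditions, for large $N$ and every $t$,
$$E|\hat x_t^N-x_t|^2\le E|\hat x_t-x_t|^2+2N^{-1+\varepsilon}.$$

The main step towards (5) is a recovery theorem.

**Theorem 4.2:** Assume H0 and H1, and let $\varepsilon,\delta\in(0,1)$. There is $r=r(k,\sigma,\lambda,\varepsilon,\delta)>0$ with the following property. If H2($r$) holds and $N$ is sufficiently large, then for every initial state and all initial particles, the first time $\tau$ at which the cloud is locked satisfies

$$(E\tau^{12})^{1/12}\le N^\varepsilon(1+|\Xi_0|/m)^2.\tag{6}$$

One more integrator reverses the conclusion.

**Theorem 4.3:** Let $n\ge3$, $(A-I)^n=0$ and $[(A-I)^{n-1}Q]_{11}>0$. Assume H1, and H2($r$) for some $r>0$. Then for every $N\ge2$,
$$\min_i|x_t^i-x_t|\to\infty\quad\text{almost surely as }t\to\infty,$$
and $|\hat x_t^N-\hat x_t|\to\infty$ in probability.

For constant acceleration models the correlation condition reads $Q_{13}>0$. It holds for the standard discretizations in [1].

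## V. PROOF OF RECOVERY

In Sections V and VI, the constants $c,C,C_1,\dots$ depend only on $k,\sigma,\lambda$ and the order of the moment in question. A constant $C_*$ may depend on all fixed parameters, but not on $N$, the time, the state or the cloud. We take $r\le1$ and $N$ large, and $\|\cdot\|_a$ is the $L^a$ norm. "Whp" means with probability tending to one as $N\to\infty$, uniformly in the current state and cloud.

Put
$$\kappa=\max\{|1-k|,1/2\}<1,\qquad D=\max_{i,j}|v^i-v^j|+4\max_{i,j}|p^i-p^j|.$$
For step $t$ let $\vartheta_t=m+\max_{0\le i\le N}(|g^i|+|\eta^i|)$. Then $\|\vartheta_t\|_a\le Cm$, and following ancestral lines gives

$$|\Xi_{t+j}|\le C(1+j)(|\Xi_t|+\vartheta_{t+1}+\dots+\vartheta_{t+j}).\tag{7}$$

### A. Auxiliary Lemmas

By H2($r$),

$$\psi(b)-\psi(a)\ge\frac{b^2-a^2}{2r}-C_*,\qquad0\le a\le b,\tag{8}$$

and $C_*$ can be omitted when $a$ is large. In particular the weights are bounded.

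A step is *$\Lambda$-tame* if all $|g^i|,|\eta^i|$ ($0\le i\le N$) and $|e|$ are at most $\Lambda$, and every survivor has $|u^i|\le u_*+\Lambda$. By (8) and a union bound,

$$P(\text{the step is not }\Lambda\text{-tame})\le C_*N^2e^{-\Lambda^2/2}.\tag{9}$$

Whenever a small tolerance $\theta>0$ is used, we assume $r\le\theta^3$. A step is *$\theta$-typical* if

- $|g^0|,|\eta^0|,|e|\le\theta m$;
- $(g^i)^2+(\eta^i)^2\le(1+\theta)m^2$ for all $i$;
- every survivor has $|u^i|\le u_*+\theta m$.

The same estimates show that a step is $\theta$-typical whp. A step is a *$\theta$-hit* if $u_*\le\theta m$.

**Lemma 5.1:**

(a) Let a step be $\theta$-typical, and let $\omega\ge\theta$, $a\ge0$ and $\chi=\pm1$. Suppose that some child has $|\chi\tilde p^i-a|\le\omega m$. If $a>0$, suppose also that all children have $\chi\tilde p^j\ge a-\omega m$. Then every survivor has $|\chi\tilde p^j-a|\le C\omega m$.

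(b) Let a set of indices $I$ and numbers $|c_i|\le\beta m$ be chosen independently of $g^1,\dots,g^N$, with $|I|\ge N^{\beta^2+\theta}$. Whp at least $|I|N^{-\beta^2-\theta/2}$ indices in $I$ have $|g^i-c_i|\le1$.

(c) There is $C_1$ such that the following holds. If at least half of the particles have $|z^i|\le\beta m$, and $\beta^2\le1-C_1\theta$, then whp $u_*\le\lambda$ and the total weight is at least $N^{1-\beta^2-C_1\theta}$.

*Proof:* (a) If $a\le(\lambda+1)\omega m$, then $u_*\le C\omega m$, so every survivor has $|\tilde p^j|\le C\omega m$. Otherwise all $u^j$ have sign $\chi$, and H1 gives $\chi\tilde p^j\le\chi\tilde p^i+\lambda\theta m$ for every survivor.

(b) The events are conditionally independent, and each has probability at least $N^{-\beta^2-o(1)}$. Apply Chebyshev's inequality.

(c) Apply (b), with $c_i$ the value of $g^i$ that makes $u^i=0$. For the particles in question $|c_i|\le(\beta+C\theta)m$ whp. Each child counted has $|u^i|\le\lambda$, so its weight is bounded below. ∎

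We next define a map $F$ that describes a narrow cloud, in units of $m$. For $(p,v)\in\mathbb R^2$ put $z=p+v$.

If $|z|\ge1$, a *move* consists of one step, and
$$F(p,v)=(z-\chi,\ v-k\chi),\qquad\chi=\operatorname{sgn}z.$$

If $|z|<1$, a move consists of two steps. Put $v_1=v-kz$ and
$$\mathcal K_z=\{(\eta,g):\eta^2\le1-z^2,\ \eta^2+g^2\le1\}.$$
The function $\sigma\eta+g$ has a unique maximizer on $\mathcal K_z$, namely
$$\eta_*=\min\Big\{\sqrt{1-z^2},\frac{\sigma}{\sqrt{1+\sigma^2}}\Big\},\qquad g_*=\sqrt{1-\eta_*^2}.$$
Let $R=\sigma\eta_*+g_*\ge1$ and $B=\sigma\eta_*+kg_*$. If $|v_1|\ge R$, set
$$F(p,v)=(v_1-\chi R,\ v_1-\chi B),\qquad\chi=\operatorname{sgn}v_1.$$
If $|v_1|<R$, leave $F$ undefined. Finally, put
$$F_m(\xi)=mF(\xi/m),\qquad\mathcal E(p,v)=\tfrac12v^2+km|p|.$$

**Lemma 5.2:** Wherever $F_m$ is defined, $\mathcal E(F_m(\xi))\le\mathcal E(\xi)-c_0m^2$, where $c_0=k\min\{1,2-k\}/2$.

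*Proof:* By scaling take $m=1$. Let $a$ be $z$ clipped to $[-1,1]$. Then $|z-a|=a(z-a)$, and so
$$\mathcal E(z-a,v-ka)-\mathcal E(p,v)=-k(1-k/2)a^2-k(|p|-ap).$$
This settles the case $|z|\ge1$. For $|z|<1$ it gives $\mathcal E(0,v_1)\le\mathcal E(p,v)$.

Since $\eta_*\le\sigma g_*$, we have $\sigma\eta_*\ge(1-g_*^2)/g_*\ge2(1-g_*)$. Hence $B\ge k$. As $|v_1|\ge R$,
$$\mathcal E(F(p,v))-\mathcal E(0,v_1)=-(B-k)|v_1|+B^2/2-kR\le-B(R-B/2).$$
Finally, $R-B/2=\sigma\eta_*/2+(1-k/2)g_*\ge R\min\{1,2-k\}/2$. ∎

**Lemma 5.3:** Given $\omega>0$, the following holds for all small $\theta$. Let $D\le\theta m$, and perform the move prescribed by $\xi^1/m$. If $F_m(\xi^1)$ is defined, then whp all errors end within $\omega m$ of it. Otherwise, whp both steps are $\omega$-hits.

*Proof:* Write $\xi^1/m=(p,v)$, and let $a$ be $z$ clipped to $[-1,1]$. By Lemma 5.1(b), some child in the first step has $g^i/m=-a+O(\theta)$. By Lemma 5.1(a) and typicality, every survivor then satisfies

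$$\tilde p^i/m=z-a+O(\theta),\quad g^i/m=-a+O(\theta),\quad(\eta^i/m)^2\le1-a^2+O(\theta).\tag{10}$$

This proves the lemma for $|z|\ge1$.

Let $|z|<1$. Denote by $\bar\eta^j$ the value of $\eta$ that particle $j$ inherits in the first step, and by $g^j,\eta^j$ its noises in the second. Its child has

$$\begin{aligned}\tilde p^j&=mv_1+\sigma\bar\eta^j+g^j+O(\theta m),\\ \tilde v^j&=mv_1+\sigma\bar\eta^j+kg^j+\sigma\eta^j+O(\theta m).\end{aligned}\tag{11}$$

Each triple $(\bar\eta^j,g^j,\eta^j)$ is standard normal, so whp all of them have squared norm at most $(1+\theta)m^2$. With (10), this puts every pair $(\bar\eta^j,g^j)/m$ within $O(\sqrt\theta)$ of $\mathcal K_z$.

Conversely, we claim that any given $(\alpha,\beta)\in\mathcal K_z$ is whp within $O(\sqrt\theta)$ of such a pair. Shrink the coordinates to $\alpha',\beta'$, keeping their signs, so that
$$\alpha'^2=(\alpha^2-(C_1+5)\theta)_+,\qquad\beta'^2=(\beta^2-2\theta)_+.$$
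It suffices to find $N^{1-\alpha'^2-\theta}$ particles with $|\bar\eta^j-\alpha'm|\le\theta m$. Lemma 5.1(b) then supplies one of them with $|g^j-\beta'm|\le1$.

If $\alpha'=0$, Markov's inequality provides these particles. Otherwise Lemma 5.1(c) applies to the first step, and whp its normalized weights are at most $C_*N^{z^2-1+(C_1+3)\theta}$. Condition on such weights. The offspring numbers $n_i$ satisfy
$$E\sum_in_i^2\le C_*N^{1+z^2+(C_1+3)\theta}.$$
The count $\sum_in_i1\{|\eta^i-\alpha'm|\le1\}$ has mean $Nq$, where $q\ge N^{-\alpha'^2-o(1)}$, and variance at most $qE\sum n_i^2$. Its relative variance is at most $N^{-2\theta+o(1)}$. The claim follows.

If $|v_1|<R$, apply the claim to a point with $\sigma\alpha+\beta=-v_1$. Then (10) and (11) give two $\omega$-hits.

If $|v_1|\ge R$, apply it to $-\chi(\eta_*,g_*)$. By Lemma 5.1(a), every survivor has $\chi(\sigma\bar\eta^j+g^j)/m=-R+O(\sqrt\theta)$. The maximizer is unique and continuous in $z\in[-1,1]$. By compactness, $(\bar\eta^j,g^j)/m$ therefore tends to $-\chi(\eta_*,g_*)$ as $\theta\to0$, uniformly in $z$. This point has norm one, so $\eta^j/m$ tends to zero. Now use (11). ∎

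**Lemma 5.4:** Given $\delta$, there is $J$ such that the following holds for all small $\theta$. Whp, if the next two steps are $\theta$-hits, then the cloud is locked after $J$ steps.

*Proof:* Say that a cloud has property $(\beta)$ if all $|p^i|\le3\lambda\theta m$ and at least half of the particles have $|v^i|\le\beta m$. The position bound holds after every typical hit. In any step, whp three quarters of the new particles inherit a value $|\eta^i|\le\theta m$, by Markov's inequality.

In the second of two typical hits, the parent of a survivor has
$$|v^i|=|\tilde p^i-p^i-g^i+g^0|\le(1+C\theta)m.$$
By (4), the new cloud has property $(\kappa+C\theta)$.

Now suppose that property $(\beta)$ holds with $\beta\le(1+\kappa)/2$. By Lemma 5.1(c), whp the next step is a $\theta$-hit with total weight at least $N^{1-\beta^2-C\theta}$. Whp at most $N^{1-\beta'^2+\theta}$ children have $|g^i|>\beta'm$. For $\beta'=\beta+C_2\sqrt\theta$ with $C_2$ large, their share of the weight tends to zero. So three quarters of the new particles have a parent with $|v^i|\le(\beta'+C\theta)m$, and (4) gives property $(\kappa\beta+C\sqrt\theta)$.

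For small $\theta$, a number of iterations depending only on $\delta$ and $\kappa$ gives property $(\delta/2)$. After consecutive typical hits we also have $|\Xi|\le Cm$. ∎

**Lemma 5.5:** Let $\varepsilon,\delta\in(0,1)$ and $b>0$, and let $r$ be small enough.

(a) From any cloud, with probability at least $N^{-\varepsilon}$, the cloud collapses in one of the next two steps or is locked after $J$ steps.

(b) From a cloud with $|\Xi|\le bm$, with probability at least $N^{-\varepsilon}$, the cloud locks within a number $J'$ of steps that does not depend on $N$.

*Proof:* (a) Consider one step. Condition on the true state, the measurement and all children except $i$, and let $M_i=\min_{j\ne i}|u^j|$. On the set
$$\{\theta m<|u^i|\le M_i,\ |g^i|\le3m\},$$
replace $g^i$ by $g^i-\operatorname{sgn}(u^i)\theta m/(2\lambda)$. This map preserves the sign of $u^i$, so it is an injective piecewise translation. It reduces $|u^i|$ by at least $\theta m/(2\lambda^2)$, and multiplies the normal density by at least $N^{-4\theta}$.

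Sum over $i$. With probability at least $N^{-4\theta}(P(u_*>\theta m)-N^{-1})$, one of the $|u^i|$ is smaller than all the others by $\theta m/(2\lambda^2)$. By (8) and $r\le\theta^3$, that child is then whp the only survivor, if $\theta$ is small.

If the next two steps are both $\theta$-hits with probability at least $1/2$, use Lemma 5.4. Otherwise one of them fails to be a hit with probability at least $1/4$. It produces a collapse with probability at least $N^{-4\theta}/5$. Take $\theta<\varepsilon/4$.

(b) Apply (a) with $\varepsilon/2$. By (7) and (9), apart from probability $N^{-2}$, a collapsed cloud obtained in this way has energy at most $C(b+1)^2m^2$. It remains to show that such a cloud locks whp in a bounded number of steps.

Apply Lemma 5.3 to successive moves. With small enough tolerances, Lemma 5.2 shows that each move for which $F_m$ is defined lowers $\mathcal E(\xi^1)$ by at least $c_0m^2/2$. The number of such moves is bounded in advance. We can therefore choose the tolerances backwards, so that each move leaves the cloud narrow enough for the next, and all tolerances are below the one in Lemma 5.4. The first move for which $F_m$ is undefined gives two hits, and Lemma 5.4 applies. ∎

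Far from the target, a fixed relative error in each step would accumulate. We need an error that decreases with the distance. Write $\xi^1=(p,v)$, $z=p+v$ and $\chi=\operatorname{sgn}z$. With $\mathcal S$ the set of survivors, define

$$X=\max_{i\in\mathcal S}\chi\tilde p^i-\min_{1\le j\le N}\chi\tilde p^j+\max_{i,j\in\mathcal S}|\eta^i-\eta^j|.\tag{12}$$

**Lemma 5.6:** Let $r\le1/(16\lambda^2)$, $|z|\ge m$ and $D,\Lambda\le|z|/(8\lambda)$. Then

$$E(X;\ \Lambda\text{-tame})\le C\sqrt{rm^3/|z|}.\tag{13}$$

On a $\Lambda$-tame step, $X\le C\Lambda$, and the new cloud satisfies

$$D_{\rm new}\le\kappa D+CX,\qquad|\xi^1_{\rm new}-F_m(\xi^1)-\zeta|\le C(D+X).\tag{14}$$

Here $\zeta$ is a random vector with mean zero, each of whose moments is bounded uniformly in $N$.

*Proof:* On a tame step all $u^i$ have sign $\chi$, and $u_*\ge|z|/(4\lambda)$. This gives $X\le C\Lambda$. The first bound in (14) follows from (4), because $k\le4\kappa$.

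Let $G=\max_{1\le i\le N}(-\chi g^i)$, and let $i_1$ be the child chosen as the new first particle. Then $g^{i_1}=-\chi G+O(D+X)$. So the second bound holds with
$$\zeta[1]=-\chi(G-m)-g^0,\qquad\zeta[2]=k\zeta[1]+\sigma(\eta^{i_1}-\eta^0).$$
The moments of $G-m$ are bounded, by Gaussian concentration.

For (13), put $\ell=\log(N|z|)$ and $d=16\lambda^2r\ell/|z|\le\sqrt\ell$. Let $I$ be the set of children whose $\chi\tilde p^i$ is within $d$ of the minimum. By (8), when the noises are at most $\Lambda$, a child outside $I$ has normalized weight at most $e^{-4\ell}$. The survival of such children thus contributes at most $CN^{-2}|z|^{-3}$ to (13).

Let $\Phi$ be the normal distribution function and $b_i=\min_{j\ne i}\chi\tilde p^j-\chi(z^i-g^0)$. Then
$$E|I|=\sum_iE\Phi(b_i+d),\qquad\sum_iE\Phi(b_i)=1.$$
Since $(\log\Phi)'\le5\sqrt\ell$ on $[-4\sqrt\ell,\infty)$, every real $b$ satisfies
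$$\Phi(b+d)\le e^{5d\sqrt\ell}\Phi(b)+\Phi(-3\sqrt\ell).$$
Hence $E\log|I|\le\log E|I|\le Cx$, where $x=r\ell^{3/2}/|z|$.

The $\eta^i$ are independent of $I$. Their expected range over $I$ is therefore at most
$$CE\sqrt{\log|I|}\le C\min\{\sqrt x,x\},$$
where the second bound uses that $|I|$ is an integer. For $|z|\le N$ use $\sqrt x$ and $\ell\le2m^2$. For $|z|>N$ use $x$ and $\ell\le2\log|z|$. In both cases this term and $d$ are bounded by the right side of (13). ∎

We use Burkholder's inequality [16, Thm. 21.1]. For $a\ge2$, it bounds the $L^a$ norm of the maximum of a martingale by a constant times the sum of the $L^a$ norms of its conditional square function and its largest increment. Let $Y_j$ be adapted, with predictable means $\mu_j$, and let $b_j$ be predictable. If the conditional $L^a$ norm of $Y_j-\mu_j$ is at most $b_j$, the inequality gives

$$\Big\|\max_i\Big|\sum_{j<i}(Y_j-\mu_j)\Big|\Big\|_a\le C\Big\|\Big(\sum b_j^2\Big)^{1/2}\Big\|_a.\tag{15}$$

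If $0\le Y_j\le b_j$, it gives

$$\Big\|\sum Y_j\Big\|_a\le C\Big\|\sum\mu_j\Big\|_a+C\|\max b_j\|_a.\tag{16}$$

By (15), $\|\vartheta_1+\dots+\vartheta_T\|_a\le Cm\|T\|_a$ for every stopping time $T$.

Put $U(\Xi)=1+|\Xi|/m$.

**Lemma 5.7:** There is $b=b(k,\sigma,\lambda)$ such that the following holds for small $r$. From a collapsed cloud, with $U=U(\Xi_0)$, there are a stopping time $T'$ and an event $\mathcal T$, known at time $T'$, such that $|\Xi_{T'}|\le bm$ on $\mathcal T$ and
$$\|T'\|_{12}\le CU^2,\qquad E\big(U(\Xi_{T'})^{24};\mathcal T^c\big)\le CN^{-10}U^2.$$

*Proof:* Let $\gamma>0$ be small. Divide time into the successive moves prescribed by the first particle. At the start of move $j\ge0$, let $V_j=\sqrt{2\mathcal E(\xi^1)}$, and let $z_j,D_j$ be the current values of $z^1,D$. Call the move *tame* if its steps are $\gamma V_j$-tame.

Stop when $V_j\le5m/\gamma$, or after the first move that is not tame. Let $T$ be the number of moves made, $T'\le2T$ the number of steps, and $\mathcal T$ the event that all the moves are tame. We may assume $V_0>5m/\gamma$. Put $V_*=\max_{j<T}V_j$. We first truncate $T$ at a fixed integer, so that all the norms below are finite.

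Call move $j$ *far* if $|z_j|>V_j/10$, and *near* otherwise. At a near move $|v^1|\ge0.9V_j$, so $F_m(\xi^1)$ is defined. For a tame far move define $X_j$ by (12). For a tame near move let $X_j$ be the largest distance of a resulting error from $F_m(\xi^1)$. For a move that is not tame put $X_j=0$.

*Step 1: Width of the cloud.* We claim that, as long as the moves are tame,

$$D_j,X_j\le C\gamma V_j,\qquad|V_{j+1}/V_j-1|\le C\gamma,\tag{17}$$

and that near moves are separated by at least $c/\gamma$ far moves.

Suppose inductively that $d_j=D_j/(\gamma V_j)\le C_3$, with $\gamma$ small relative to $1/C_3$. By (4), a step changes $v^1$ by $O(C_3\gamma V_j)$, and it changes $z^1$ by $v^1+O(C_3\gamma V_j)$. Since $m\le\gamma V_j$, the bound on $V_{j+1}/V_j$ follows. From the start of a near move, $z^1$ advances in one direction by at least $V_j/2$ per step, for $c/(C_3\gamma)$ steps. This gives the separation.

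Fix $\kappa_1=(1+\kappa)/2$. By Lemma 5.6, a far move gives $d_{j+1}\le\kappa_1d_j+C$. By (4), a near move gives $X_j\le C(D_j+\gamma V_j)$ and $d_{j+1}\le C(d_j+1)$. These constants do not depend on $C_3$. As $d_0=0$, the separation implies $d_j\le1+C/(1-\kappa_1)$ at each near move. A large fixed $C_3$ closes the induction.

*Step 2: Time spent near the target.* Put $\beta_j=m$ for a near move and $\beta_j=\sqrt{m^3/|z_j|}$ for a far move. We claim that

$$\sum_{j<T}V_j\beta_j\le Cm\Big(V_*+\sum_{t\le T'}\vartheta_t\Big).\tag{18}$$

Split the moves into consecutive groups. Close a group as soon as its sum of $\vartheta_t$ exceeds $cV$, where $V$ is its first value of $V_j$ and $c$ is a small constant. A group has at most $CV/m$ moves. Following ancestral lines shows that, at the start of each of them, $v^1$ is within $V/10$ of its initial value $v$, and $km|p^1|$ is within $V^2/8$ of its initial value. In particular $V_j\le2V$.

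If $|v|\ge V/2$, then $z^1$ moves monotonically by at least $V/4$ per step. There are at most two near moves, and the far moves have $|z_j|\ge V/25$. Their sum of $|z_j|^{-1/2}$ is thus at most $Cm^{-1/2}$.

If $|v|<V/2$, then $|z_j|\ge V^2/(16m)$ throughout the group. There are no near moves, and the same bound holds.

Each group therefore contributes at most $CmV$. Summing over the closed groups and the last group proves (18).

*Step 3: Accumulated errors.* Put $\Theta=\|V_*^2+m^2T\|_{12}$. By (18), $\|\sum V_j\beta_j\|_{12}\le C\Theta$. Let $S_f$ and $S_n$ be the sums of $V_jX_j$ over the far and the near moves.

Both kinds of tame move satisfy $D_{j+1}\le\kappa D_j+CX_j$. By (17), $V_jD_j\le C\sum_{i<j}\kappa_1^{j-i}V_iX_i$. Hence

$$\sum_{j<T}V_jD_j\le C(S_f+S_n),\qquad\sum_{j\text{ near}}V_jD_j\le CS_f+C\kappa_1^{c/\gamma}S_n.\tag{19}$$

Given $\omega>0$, take $\theta$ from Lemma 5.3. At a near move the conditional $L^2$ norm of $X_j$ is at most $C(D_j+m)$. Distinguishing the cases $D_j\le\theta m$ and $D_j>\theta m$, we see that its conditional mean is at most $2\omega m+CD_j/\theta$. Now (13), (16), (17) and (19) give
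$$\|S_f\|_{12}\le C(\sqrt r+\gamma)\Theta,$$
$$\|S_n\|_{12}\le C(\omega+\gamma)\Theta+\frac C\theta\big(\|S_f\|_{12}+\kappa_1^{c/\gamma}\|S_n\|_{12}\big).$$
Choosing $\gamma$ and $r$ small after $\omega$ and $\theta$, we obtain $\|S_f+S_n\|_{12}\le C\omega\Theta$.

*Step 4: Energy balance.* By Lemma 5.2 and (14), a tame move changes $\mathcal E(\xi^1)$ by at most
$$-c_0m^2+C+Y_j+CV_j(D_j+X_j).$$
Here $Y_j=0$ for a near move. For a far move,
$$Y_j=(v^1-k\chi m)\zeta[2]+km\chi\zeta[1]+\zeta[2]^2-E\zeta[2]^2.$$
We use this definition whether or not the move is tame. The $Y_j$ are then martingale differences with conditional $L^{12}$ norms at most $CV_j$. By (15), their maximal partial sum has norm at most $C\|V_*\sqrt T\|_{12}\le C\Theta/m$.

All moves before the last are tame. Summing the energy changes up to each $j<T$ gives
$$\Theta\le CV_0^2+C(\omega+1/m)\Theta.$$
Fix $\omega$ small. Then $\Theta\le CV_0^2\le Cm^2U^2$, and the truncation of $T$ can be removed.

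On $\mathcal T$, the stopping rule and (17) give $|\Xi_{T'}|\le bm$. By (7), (9) and the Cauchy–Schwarz inequality, the failure of move $j$ contributes, conditionally, at most
$$C_*V_j^{48}Ne^{-\gamma^2V_j^2/4}\le N^{-10}$$
to the second expectation in the lemma. Summing over the moves gives at most $N^{-10}ET$. ∎

### B. Proof of Theorem 4.2

An *attempt* consists of three phases. It ends successfully as soon as the cloud locks.

1) Wait for a collapse.
2) Run until the stopping time of Lemma 5.7.
3) Run the $J'$ steps of Lemma 5.5(b).

Let $U$ be the value of $U(\Xi)$ at the start, and put $W=U^{24}$. By Lemma 5.5(a), the duration of phase 1 has $L^a$ norm at most $C_*N^\varepsilon$ for each $a$. By (7) and Hölder's inequality, $U(\Xi)$ at its end has $L^{24}$ norm at most $C_*N^{2\varepsilon}U$. Lemma 5.7 then bounds the $L^{12}$ norm of the duration of the attempt by $C_*N^{4\varepsilon}W^{1/12}$.

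Let $W'$ be the value of $W$ at the end of the attempt. Lemmas 5.5(b) and 5.7, together with (7), give
$$P(\text{failure})\le1-N^{-\varepsilon}+N^{-5}W,\qquad E(W';\text{failure})\le C_*+N^{-5}W.$$
Consequently, for large $N$,
$$E(W'+N^{2\varepsilon};\text{failure})\le(1-N^{-\varepsilon}/2)(W+N^{2\varepsilon}).$$
Repeat the attempts until one succeeds. By Minkowski's inequality,
$$\|\tau\|_{12}\le C_*N^{4\varepsilon}\sum_{j\ge0}\big[(1-N^{-\varepsilon}/2)^j(W+N^{2\varepsilon})\big]^{1/12}\le N^{6\varepsilon}U^2.$$
Replacing $\varepsilon$ by $\varepsilon/6$ proves (6). ∎

## VI. PROOF OF CONVERGENCE

Fix a small $\delta$. Put $L=\lceil N^\delta\rceil$ and $\theta=\delta^2$, and assume $r\le\theta^3$. The symbol $\epsilon_N$ denotes a bound of the form $N^{-1+C\delta}$, in which $C$ may change from line to line. It absorbs constants $C_*$ and fixed powers of $m$ and $L$.

Call $s$ a *starting time* if $s=0$ or the cloud is locked at time $s$. For a starting time $s\ge1$, condition on the whole past, including $x_s$, and put $\mu=\pi_s^N$ and $x^\circ=x_s$. For $s=0$, do not condition, and put $\mu=\pi_0$ and $x^\circ=0$.

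Let $P^\mu$ be the law under which the algorithm starts as before, but the true state at time $s$ is drawn afresh from $\mu$. Let $\pi_t^\mu$ be the corresponding optimal filter.

### A. Auxiliary Lemmas

**Lemma 6.1:** For every function $Y\in[0,1]$ of the measurements and particles in $(s,s+3L]$,
$$EY\le N^{C\delta}E^\mu Y+N^{-8}.$$

*Proof:* Shift $x_s$ by $(p,v)$. By (4), the effect on all later positions is the same as that of shifting $g_{s+1},g_{s+2},\dots$ by
$$a_1=p+v,\qquad a_2=v-ka_1,\qquad a_{j+1}=(1-k)a_j\quad(j\ge2).$$
Moreover $\sum a_j^2\le C(p^2+v^2)$. Thus, after whitening, any finite string of positions following time $s$ has conditional law

$$\mathcal N(\Omega x_s,I),\qquad\operatorname{rank}\Omega\le2,\quad\|\Omega\|\le C.\tag{20}$$

For $s=0$ the lemma is trivial. For $s\ge1$, apart from $P$-probability $N^{-8}$, the projection of the noise in (20) on the range of $\Omega$ has norm at most $3m$. Half of the mass of $\mu$ is within $\delta m$ of $x_s$. On this event, the density of the positions under $P^\mu$ is therefore at least $\frac12e^{-C\delta m^2}$ times their density under $P$. Given the positions, $Y$ has the same law under both measures. ∎

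The next proof uses the standard unbiasedness and telescoping identities for the particle filter [17].

**Lemma 6.2:** Let $s\le t\le s+3L$, and let $|f|\le1$, where $f$ may depend on $y_{s+1:t}$. Then $E|(\pi_t^N-\pi_t^\mu,f)|^2\le\epsilon_N$.

*Proof:* The case $t=s$ is immediate. By Lemma 6.1 we may work under $P^\mu$. The final resampling adds at most $1/N$, so it suffices to treat the weighted children at time $t$.

For $s<j\le t$, let $\rho_j$ be the likelihood of $y_j$, and let $\nu_j^N$ be the empirical law of the children at time $j$. Let $\nu_j$ be the mean of $\nu_j^N$ given the data and the earlier children; at $j=s+1$ it is the prediction from $\mu$. The children at time $j$ are conditionally independent. Put
$$Z_j^N=\prod_{i=s+1}^j(\nu_i^N,\rho_i),\qquad\beta_j^f(x)=E\Big(f(x_t)\prod_{i=j}^t\rho_i(x_i)\,\Big|\,x_j=x\Big),$$
with the data held fixed. Write $\beta_j=\beta_j^1$, so that $|\beta_j^f|\le\beta_j$, and let $Z$ be the density of the data. Define
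$$\Delta_j^f=\frac{(\nu_j^N-\nu_j,\beta_j^f)}{(\nu_j,\beta_j)},\qquad M_j=\frac{Z_{j-1}^N(\nu_j,\beta_j)}Z=\prod_{i=s+1}^{j-1}(1+\Delta_i^1).$$

Let $\mathcal B$ be the ball of radius $L^3$ about $A^{j-s}x^\circ$. Split $\beta_j^f$ into its parts on and off $\mathcal B$, and use $1\wedge(a+b)^2\le2a^2+2|b|$. Conditionally on the data and the earlier children,
$$(\nu_j,\beta_j)\,E(1\wedge|\Delta_j^f|^2)\le\frac2N\sup_{\mathcal B}\beta_j+4(\nu_j,\beta_j1_{\mathcal B^c}).$$
Multiply by $Z_{j-1}^N$, average over the algorithm and integrate over the data. The mean of $Z_{j-1}^N\nu_j$ is the joint density of $y_{s+1:j-1}$ and $x_j$. Hence
$$E^\mu\big[M_j(1\wedge|\Delta_j^f|^2)\big]\le\frac2N\int\sup_{\mathcal B}\beta_j\,dy_{j:t}+4P^\mu(x_j\notin\mathcal B).$$

The last probability is at most $N^{-5}$. By (8), $\int\sup_{\mathcal B}\rho_j\,dy_j\le C_*L^3$. By (20), the corresponding integral for the density of the later positions is at most $CL^6$. Passing from positions to measurements cannot increase it. Therefore

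$$E^\mu\big[M_j(1\wedge|\Delta_j^f|^2)\big]\le\epsilon_N.\tag{21}$$

Let $\Delta=\sum_j(|\Delta_j^f|+|\Delta_j^1|)1\{M_j\ge1/2\}$. By (21), $E^\mu(1\wedge\Delta^2)\le\epsilon_N$. If $\Delta\le1/2$, induction shows that all $M_j\ge1/2$. The error of the weighted estimate is the telescoping sum of the terms
$$\frac{(\nu_j^N,\beta_j^f)}{(\nu_j^N,\beta_j)}-\frac{(\nu_j,\beta_j^f)}{(\nu_j,\beta_j)},$$
and each is then bounded by $2(|\Delta_j^f|+|\Delta_j^1|)$. So the error is always at most $4(1\wedge\Delta)$. ∎

We now show that the optimal filter forgets its initial law. The idea of truncating the state near the measurements comes from [9], [10].

**Lemma 6.3:** Let $L\le t-s\le3L$. There are a point $c_t$ and a law $\pi_t^\circ$, both functions of $y_{s+1:t}$, with the following properties. For any law $\mu$ of $x_s$, with $P^\mu$-probability at least $1-N^{-9}$:

(a) $|(\pi_t^\mu-\pi_t^\circ,f)|\le N^{-9}$ for all 1-Lipschitz $f$ with $|f|\le1$;

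(b) $\pi_t^\circ\{|\cdot-c_t|\le\delta m/4\}\ge0.9$;

(c) $|x_t-c_t|\le\delta m/4+C\sum_{j=s+1}^t\kappa^{t-j}(|g_j|+|\eta_j|)$.

*Proof:* Write $x_j=(a_j,b_j)$. Given $x_s$ and the positions up to time $j$, the velocity $b_j$ is normal. Its variance is given by
$$\Sigma_s=0,\qquad\Sigma_j=\sigma^2+(1-k)^2\Sigma_{j-1}/(1+\Sigma_{j-1})\le C,$$
and its mean by $\hat b_s=b_s$ and

$$\hat b_j=(1-k_j)\hat b_{j-1}+k_j(a_j-a_{j-1}),\qquad k_j=\frac{k+\Sigma_{j-1}}{1+\Sigma_{j-1}}.\tag{22}$$

The next position has law $\mathcal N(a_j+\hat b_j,1+\Sigma_j)$. Note that $|1-k_j|\le\kappa$.

Define $\bar b_j$ by (22) with $\bar y_j$ in place of $a_j$, starting from $\bar b_{s+1}=\bar y_{s+2}-\bar y_{s+1}$. Put $c_t=(\bar y_t,\bar b_t)$.

Call the data *regular* if the second differences of $\bar y_{s+1:t}$ are at most $C_4m$ in absolute value. Call a path *admissible* if
$$|a_j-\bar y_j|\le\lambda\theta m\quad(s<j\le t),\qquad|\hat b_{s+1}-\bar b_{s+1}|\le m^2.$$
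For a suitable $C_4$, both properties hold when all $|g_j|,|\eta_j|\le5m$ and $|e_j|\le\theta m$. This has probability at least $1-N^{-20}$. So, apart from probability $2N^{-10}$, the data are regular and the inadmissible paths have posterior probability at most $N^{-10}$. Fix such data, and condition the posterior on admissibility.

By (22) and regularity, $|\bar y_j-\bar y_{j-1}-\bar b_{j-1}|\le Cm$. Also, $\hat b_j-\bar b_j$ is a linear combination of the deviations $a_i-\bar y_i$, with coefficients bounded by $C\kappa^{j-i}$, plus an initial term bounded by $\kappa^{j-s-1}m^2$.

Divide $(s,t]$ into blocks of length $\lceil m^3\rceil$, allowing the first to be up to twice as long. After the first block, all innovations $a_j-a_{j-1}-\hat b_{j-1}$ are at most $Cm$ in absolute value. In each of them, delete the initial term and all deviations that precede the previous block. This changes the log density of an admissible path by at most $CLm^3\kappa^{m^3}\le N^{-20}$.

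Under the modified density, the blocks of positions form a Markov chain whose transitions do not depend on $\mu$. Changing one block changes the $i$th innovation of the next by at most $C\kappa^i\theta m$. It therefore changes the logarithm of the factor linking the two blocks by at most $C\theta m^2$. The transition densities from any two values of a block are thus within a factor $N^{C\theta}$ of each other.

It follows that each transition contracts total variation by a factor $1-N^{-C\theta}$. There are at least $cN^\delta/m^3$ transitions, and $C\theta<\delta/2$. So the law of the last block depends on $\mu$ by at most $N^{-19}$ in total variation. That block determines $a_t$, and it determines $\hat b_t$ up to $N^{-20}$.

For regular data, let $\pi_t^\circ$ be the posterior of $x_t$, conditioned on admissibility, from the initial point $(\bar y_{s+1}-\bar b_{s+1},\bar b_{s+1})$. For other data define it arbitrarily. Then (a) follows. On admissible paths $|(a_t,\hat b_t)-c_t|\le C\theta m$, which gives (b). It also gives (c), since
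$$b_j-\hat b_j=(1-k_j)(b_{j-1}-\hat b_{j-1})+(k-k_j)g_j+\sigma\eta_j.\qquad∎$$

**Lemma 6.4:**

(a) Given that $s$ is a starting time, the cloud locks in $(s,s+2L]$ with conditional probability at least $1-\epsilon_N$.

(b) Let $\phi$ be 1-Lipschitz. Suppose that $L\le t-s\le3L$, or that $s=0$ and $t\le3L$. Then, unconditionally,
$$E\big(|(\pi_t^N-\pi_t,\phi)|^2;\ s\text{ is a starting time}\big)\le\epsilon_N.$$

*Proof:* (a) Use a 1-Lipschitz function with values in $[0,1]$, equal to one within $\delta m/4$ of $c_t$ and to zero beyond $\delta m/2$. By Lemmas 6.1–6.3, apart from probability $\epsilon_N$, at least half of the particles are within $\delta m/2$ of $c_t$ at every $t\in[s+L,s+2L]$.

Apart from probability $N^{-5}$, all steps up to time $s+2L$ are $5m$-tame, the true noises satisfy $\sum_j(|g_j|+|\eta_j|)\le CL$, and Lemma 6.3(c) holds throughout this interval. For the last assertion, apply that lemma with the point mass at $x_s$. By averaging, some $t\in(s+L,s+2L]$ has $|x_t-c_t|\le\delta m/2$. At this time half of the errors are at most $\delta m$.

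At both times $t-1$ and $t$, some survivor has error at most $Cm$. By tameness, all survivors at these times have position error at most $Cm$. By (4), $|\Xi_t|\le Cm$, so the cloud is locked.

(b) Let $\bar\phi$ be $\phi-\phi(A^{t-s}x^\circ)$ clipped to $[-L^3,L^3]$. Consider the distance from $A^{t-s}x^\circ$ to a particle, or to a draw from $\pi_t$. By (3) and (7), on the event that $s$ is a starting time, its $L^a$ norm is at most $C_*L^2m^2$ for every $a$. Taking $a$ large shows that clipping changes the error by at most $N^{-5}$ in mean square.

By Lemma 6.2, $(\pi_t^N-\pi_t^\mu,\bar\phi)$ has mean square at most $\epsilon_N$. This finishes the case $s=0$.

For $s\ge1$, compare both $\pi_t^\mu$ and $\pi_t$ with $\pi_t^\circ$, using $f=\bar\phi/L^3$. For $\pi_t^\mu$, apply Lemma 6.3(a) and then Lemma 6.1. For $\pi_t$, apply Lemma 6.3(a) conditionally on $y_{1:s}$, with initial law $\pi_s$. These comparisons contribute at most $CL^6N^{-8}$. ∎

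### B. Proof of Theorem 4.1

Take $r$ small enough that Theorem 4.2 also holds, with $\varepsilon=\delta$. Lemma 6.4(b) covers $t\le3L$, so let $t>3L$.

*A recent lock:* Sum Lemma 6.4(b) over $s\in[t-3L,t-L]$. The event that this interval contains a starting time contributes at most $\epsilon_N$ to the mean square error.

*No recent lock:* Let $\mathcal D$ be the complementary event. It is the union over $0\le s<t-3L$ of the events $\mathcal D_s$ that $s$ is the last starting time up to $t-L$. Put $j=t-3L-s\ge1$ and $U=U(\Xi_{s+2L})$. Let $\mathcal A_s$ be the event that $s$ is a starting time and there is no lock in $(s,s+2L]$.

Lemma 6.4(a) gives $P(\mathcal A_s)\le\epsilon_N$. Splitting at $U=L^3$ and using the moment bounds from (7), we obtain $E(U^{14};\mathcal A_s)\le\epsilon_N$.

On $\mathcal D_s$, the event $\mathcal A_s$ occurs and recovery from time $s+2L$ takes more than $j$ steps. Condition at that time. By (6), (7) and the Cauchy–Schwarz inequality,
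$$E(1+|\Xi_t|^2;\mathcal D_s)\le CE\Big((j+L)^4m^2U^2\Big(\frac{N^\delta U^2}j\Big)^6;\mathcal A_s\Big)\le\frac{\epsilon_N}{j^2}.$$
Summing over $j$ gives $E(1+|\Xi_t|^2;\mathcal D)\le\epsilon_N$, uniformly in $t$.

Finally,
$$|(\pi_t^N-\pi_t,\phi)|\le|\Xi_t|+(\pi_t,|\cdot-x_t|).$$
By (3), the square of the last term contributes at most $L^2P(\mathcal D)+N^{-5}$ on $\mathcal D$. The total mean square error is therefore at most $N^{-1+C\delta}$. Choose $\delta\le\varepsilon/C$. ∎

## VII. PROOF OF DIVERGENCE

Here $N\ge2$ is fixed, and constants may depend on $N$ and on the model.

*The relay chain:* Suppose that the cloud is collapsed at $\xi$, and put $z=(A\xi)[1]$ and $\chi=\operatorname{sgn}z$. Call the next step *clean* if its only survivor is the child that minimizes $\chi w^i[1]$.

For large $|z|$, apart from probability $C|z|^{-1/2}$, all noises are at most $c|z|$ and the two smallest values of $\chi w^i[1]$ differ by at least $|z|^{-1/2}$. By (8), the other children then have relative weight at most $e^{-c\sqrt{|z|}}$. Thus

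$$P(\text{the step is not clean})\le C(1+|z|)^{-1/2}.\tag{23}$$

Until the first step that is not clean, the error follows the *relay chain*
$$\xi_{t+1}=A\xi_t-\chi_tY_{t+1}.$$
By symmetry, the $Y_t$ are i.i.d. Each is the sum of an $\mathcal N(0,Q)$ vector and an independent vector, namely the one with the largest first coordinate among $N$ draws from $\mathcal N(0,Q)$. Hence $EY_t$ is a positive multiple of the first column of $Q$, and $b=((A-I)^{n-1}EY_t)[1]>0$.

Use the coordinates
$$a_i(\xi)=b^{-1}(A(A-I)^i\xi)[1],\qquad0\le i<n.$$
They satisfy $a_i(A\xi)=a_i(\xi)+a_{i+1}(\xi)$, with $a_n=0$. Also $a_0=z/b$ and $a_{n-1}(EY_t)=1$.

*One half oscillation:* Suppose that all $\alpha_i=a_i(\xi_0)$ are nonnegative and not all zero. The polynomial
$$f(t)=\sum_{l<n}\alpha_l\frac{t^l}{l!}-\frac{t^n}{n!}$$
has a unique positive root $\varrho$. Call $\pm\xi_0$ *outgoing of size $\varrho$* if $\alpha_1\ge c_1\varrho^{n-1}$, where $c_1=2^{-n^2}/n!$.

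Start from such a state with $\varrho$ large. The numbers $\omega_l=n!\alpha_l\varrho^{l-n}/l!$ are nonnegative and sum to one. It follows that

$$\frac{f(t)}{\varrho-t}\ge\frac{t^{n-1}}{n!}\quad(0\le t\ne\varrho),\qquad-\frac{f^{(i)}(\varrho)}{i!}=\frac{\varrho^{n-i}}{n!}\sum_{l<n}\omega_l\Big[\binom ni-\binom li\Big].\tag{24}$$

For $1\le i<n$, the last sum lies between $\binom{n-1}{i-1}$ and $\binom ni$.

By Kolmogorov's inequality, apart from probability $C\varrho^{-1/3}$, all partial sums of $Y_t-EY_t$ up to time $2\varrho$ have norm at most $\varrho^{2/3}$. On this event, downward induction on $i$ gives

$$a_i(\xi_t)=f^{(i)}(t)+O(\varrho^{n-i-1/3})\tag{25}$$

for $t\le2\varrho$, up to and including the first sign change of $a_0$.

For $t\le c\varrho$, the coordinate $a_0$ therefore increases by at least $c\varrho^{n-1}$ per step. By (24) and (25), its first sign change occurs at time $\varrho+O(\varrho^{2/3})$.

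At that time all $\alpha_i'=-a_i$ are nonnegative. Let $\varrho'$ be the corresponding root. The bounds following (24) give $\varrho'\le2^{n+1}\varrho$ and $\alpha_1'\ge\varrho^{n-1}/(2\,n!)$, so the new state is outgoing. They also give
$$\varrho'\ge n\alpha_{n-1}'\ge(n-1-o(1))\varrho\ge3\varrho/2,$$
because $n\ge3$. By (24) and (25), $|\xi_t|\ge c\varrho$ throughout the half oscillation.

*Clean steps:* We sum the bound (23) over the states at times $t\ge1$, up to and including the sign change. We stop if the bound on the partial sums fails. The times $t\le c\varrho$ contribute at most
$$C\sum_{t\le c\varrho}(t\varrho^{n-1})^{-1/2}\le C\varrho^{-1/2}.$$
For later times, bound the sum by that for the chain whose sign is held fixed until time $2\varrho$. Its value of $z$ contains an independent Gaussian term with standard deviation at least $c\varrho^{n-1/2}$. The expected contribution is therefore at most $C\varrho^{1-(2n-1)/4}\le C\varrho^{-1/4}$.

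Since the sizes grow geometrically, all these failure probabilities are summable. Consider a collapsed outgoing state with $\varrho$ and $|z|$ large. With probability at least $1/2$, every subsequent step is clean and $|\xi_t|\to\infty$. Such states contain a bounded open set $\mathcal O$.

*Almost sure escape:* Suppose that some particle has error at most $R_0$. The pair $(A,Q^{1/2})$ is controllable, because $(A-I)^{n-1}Q\ne0$. Hence, with probability at least $c(R_0)>0$, bounded noises carry a prescribed line of its descendants into $\mathcal O$ in $n$ steps. Along this line the weights are bounded below, and all weights are bounded above. With a further probability bounded below, the line is the only survivor at every step.

Thus, whenever $\min_i|\xi_t^i|\le R_0$, the event $\mathcal L=\{\min_i|\xi_t^i|\to\infty\}$ has conditional probability at least $c(R_0)$. On the complement of $\mathcal L$ this happens infinitely often for some integer $R_0$. Lévy's zero–one law gives $P(\mathcal L)=1$.

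Finally, every resampling collapses the cloud with probability at least $N^{1-N}$, whatever the weights. The time since the last collapse is therefore tight, and so is the diameter of the cloud. Hence $|\hat x_t^N-x_t|\to\infty$ in probability. Together with (3), this proves Theorem 4.3. ∎

## VIII. CONCLUSION

For a constant velocity target on a line, under H0, H1 and sufficiently light sensor tails, the ordinary particle filter approximates the optimal position and velocity estimates uniformly in time. The rate is nearly the Monte Carlo rate, and no regeneration or reinitialization is needed. With three or more integrators and the correlation condition of Theorem 4.3, no fixed number of particles is enough. In both cases the optimal filter has bounded error. The difference lies in whether the particles return after a loss of track.

The convergence theorem does not cover Gaussian sensor noise of large variance, motion in several dimensions, or the piecewise constant acceleration model, which has $k=2$. These cases, and the removal of $\varepsilon$ from (5), are not settled here.
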